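\documentclass[10pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\U}{\bm{U}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\hN}{{}^{N}\!}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\as}{\xrightarrow{a.s.}}

\begin{document}
\title{Asymptotics of copula distance multivariance and copula dHSIC via
exchangeability -- a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The copula versions of distance multivariance and of the multivariate
Hilbert-Schmidt independence criterion (dHSIC) are estimated by inserting
empirically transformed samples into the usual estimators. By a result of
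B\"ottcher the limits are the same as for exactly transformed samples, whatever
the dimensions and the marginal distributions are. We give a short proof which
covers both measures. It rests on one exact identity, which follows from the
fact that the centred factors of the estimators are exchangeable and sum to
zero.

The only limit theorems required are the classical ones for independent,
identically distributed variables. The asymptotics of the original estimators
are not assumed. We also show that the divergence statement for three or more
variables needs a hypothesis which was omitted from its original formulation.
\end{abstract}

\noindent\textit{2010 MSC:} Primary 62H20, Secondary 62H15, 62G20

\section{Introduction}

Distance multivariance \cite{BKS,B20} and dHSIC \cite{PBSP} measure the
dependence of $n$ random vectors. B\"ottcher \cite{B19} removed the influence of
the univariate marginals from both measures by applying the distributional
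transform to every coordinate. This transform is unknown in practice and has to
be estimated from the $N$ samples. The main result of \cite{B19} (Theorem 3.2
for multivariance, with its companion Theorem 4.2 for dHSIC) says that the
estimation is asymptotically harmless: the estimators remain consistent, and
under independence the test statistics keep their limit distributions.

The second assertion is the delicate one, since the transformed samples are
dependent and their errors are of the same order $N^{-1/2}$ as the fluctuations
under study. The proof in \cite[Section 7]{B19} expands the second moment of the
difference of two test statistics. This is a fourfold sum of products of doubly
centred distances, and its terms are sorted by means of the classification in
\cite[Table 1]{BB}. The limit is then taken from the theory of ordinary
multivariance. For dHSIC some of the corresponding sums diverge, and a separate
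argument based on the variance formula of \cite{PBSP} is sketched.

We know of no other proof of these theorems, but there are related results.
Copula versions of distance covariance and HSIC are studied in \cite{Lin}. For
ranks defined by optimal transport, null limits are derived in \cite{DS,SDH,NB}.
Closest to our topic are the H\'ajek representations \cite[Theorem 5.1]{SHDH}
for two vectors and \cite[Proposition 4.5]{NB} for several vectors with
Euclidean distances, which also replace empirical ranks by their population
counterparts. They concern absolutely continuous distributions and ranks which
permute a fixed grid. The present setting allows atoms, and the set of
transformed samples is random.

Our proof has two steps: 1.~Write each statistic as the squared norm of a mean
of products. 2.~Compare this mean, before taking the norm, with a mean of
independent products. The mean square error in the second step is a double sum,
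and by exchangeability it has just two kinds of terms. The diagonal terms vanish
in the limit by bounded convergence. In the off-diagonal terms each of the $n$
factors contributes $-1/(N-1)$, which is enough as soon as $n\geq 2$. Thus no
classification of index patterns, no theory of $V$-statistics and no rate for
the empirical transform is needed.

The ingredients have a long history. The correlation $-1/(N-1)$ and its use for
a mean square approximation by independent summands are classical for linear
rank statistics \cite{Haj}. The same factor appears in the finite sample mean of
multivariance \cite{BKS,BB}. The Hilbert space view of distance covariance is
developed in \cite{Lyo}, and in \cite{RCG} the central limit theorem in Hilbert
spaces is used to pass from empirical to exact centring for untransformed data.
The expansion which links dHSIC to multivariance is the M\"obius decomposition
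of \cite{Deh}, see \cite{BG} for characteristic functions. What we add is the
observation that a single identity, \eqref{eq:key} below, removes the empirical
transform and the empirical centring at once.

One assertion of \cite[Theorem 3.2]{B19} has to be made precise. The divergence
of the multivariance statistic is stated there for all dependent variables. For
$n\geq 3$ this is false as written (Remark \ref{rem:counter}). We prove it under
$(n-1)$-independence, which is automatic for $n=2$ and is the hypothesis of the
result being inherited \cite[Theorem 2.5]{B20}. For total multivariance and for
dHSIC we prove it for all dependent variables.

Section \ref{sec:general} contains the identity and its proof. The results for
multivariance and dHSIC are stated in Sections \ref{sec:M} and \ref{sec:H},
followed by a summary in Section \ref{sec:summary}. Their derivation from the
identity is in Section \ref{sec:proofs}.

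\section{Reduction to independent summands}\label{sec:general}

Throughout $n\geq 2$ and $N\geq 2$. All limits are taken as $N\to\infty$, and
the dependence on $N$ is mostly suppressed in the notation.

\subsection{The distributional transform}

For a real random variable $X$ with distribution function $F$ put
\begin{equation}\label{eq:T}
T_X(x,u):=(1-u)F(x-)+uF(x),\qquad x\in\R,\ u\in[0,1].
\end{equation}
Let $\hN T(x,u;x^{[N]})$ be the same expression with $F$ replaced by the
empirical distribution function of $x^{[N]}=(x^{(1)},\ldots,x^{(N)})$. Both maps
act on vectors coordinatewise.

Let $\X=(X_1,\ldots,X_n)$, where $X_i$ has an arbitrary distribution on
$\R^{d_i}$. Let $\U$ be a vector of the same shape, independent of $\X$, whose
coordinates are independent and uniform on $[0,1]$. For independent copies
$(\X^{(j)},\U^{(j)})$ of $(\X,\U)$ we define the $[0,1]^{d_i}$ valued variables
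\[
Y_i:=T_{X_i}(X_i,U_i),\qquad Y_i^{(j)}:=T_{X_i}(X_i^{(j)},U_i^{(j)}),\qquad
\hat Y_i^{(j)}:=\hN T(X_i^{(j)},U_i^{(j)};X_i^{[N]}).
\]
Bold letters again collect the $n$ components. It is classical that each
coordinate of $Y_i$ is uniformly distributed, and that the quantile function
maps it almost surely back to the corresponding coordinate of $X_i$
\cite[Proposition 2.1]{Rue}. Hence a subfamily of the $X_i$ is independent if
and only if the same subfamily of the $Y_i$ is. The $\Y^{(j)}$ are independent
copies of $\Y$. Of the $\hat\Y^{(j)}$ we use only three properties.
\begin{itemize}
\item[(T1)] $\max_{j\leq N}|\hat Y_i^{(j)}-Y_i^{(j)}|\as 0$ for each $i$.
\item[(T2)] The pairs $(\Y^{(j)},\hat\Y^{(j)})$, $j=1,\ldots,N$, are
exchangeable.
\item[(T3)] For each $i$ the family $(Y_i^{(j)},\hat Y_i^{(j)})_{j\leq N}$ is a
function of $(X_i^{(j)},U_i^{(j)})_{j\leq N}$. In particular, independent $X_i$
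give independent families.
\end{itemize}
By \eqref{eq:T} the error in each coordinate is at most the uniform distance
between the empirical and the true distribution function, so (T1) follows from
the Glivenko-Cantelli theorem. Property (T2) holds because $\hN T$ does not
depend on the order of the sample, and (T3) holds by definition.

Note that (T1)--(T3) are also true for the choice $\hat\Y^{(j)}:=\Y^{(j)}$.
\emph{Everything we prove for the empirical transform therefore holds for the
exactly transformed sample $\Y^{[N]}$ as well.}

\subsection{Means in a Hilbert space}

Let $\xi^{(1)},\xi^{(2)},\ldots$ be independent copies of a bounded random
element $\xi$ of a separable Hilbert space, and let
$V:=\frac1N\sum_{j=1}^N\xi^{(j)}$. The strong law of large numbers and the
central limit theorem \cite[Corollary 7.10, Theorem 10.5]{LT} state that
$V\as\E\xi$ and $\sqrt N(V-\E\xi)\xrightarrow{d}G$, where $G$ is centred
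Gaussian with the covariance operator of $\xi$. (A complex space is regarded as
a real one here.) In an eigenbasis of this operator $\|G\|^2$ becomes a
\emph{Gaussian quadratic form} $\sum_k\lambda_kg_k^2$, with independent standard
normal $g_k$ and with $\lambda_k\geq0$, $\sum_k\lambda_k=\E\|\xi-\E\xi\|^2$.

\begin{corollary}[Perturbed means]\label{cor:means}
Let $\hat V$ be a further random element depending on $N$.
\begin{enumerate}
\item If $\|\hat V-V\|\as0$, then $\|\hat V\|\as\|\E\xi\|$. If moreover
$\E\xi\neq0$, then $N^\beta\|\hat V\|^2\as\infty$ for all $\beta>0$.
\item If $\E\xi=0$ and $\varepsilon_N:=N\,\E\|\hat V-V\|^2\to0$, then
$N\|\hat V\|^2-N\|V\|^2\to0$ in $L^1$ and $N\|\hat V\|^2\xrightarrow{d}\|G\|^2$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first part follows from the strong law. In the second part
$N\,\E\|V\|^2=\E\|\xi\|^2$, so by the Cauchy-Schwarz inequality the $L^1$ norm
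of the difference is at most $\varepsilon_N+2(\varepsilon_N\E\|\xi\|^2)^{1/2}$.
The central limit theorem and Slutsky's theorem give the limit.
\end{proof}

\subsection{Centred products of transformed samples}

Let $\rho_i$ be a symmetric measure with full support on $\R^{d_i}$ such that
$\int 1\wedge|t|^2\,\rho_i(dt)<\infty$. Its mass at the origin, which is
irrelevant for multivariance, is taken to be finite. The function
\[
\psi_i(y):=\int(1-\cos(y\cdot t))\,\rho_i(dt)
\]
vanishes at $0$ and is continuous by dominated convergence. For
$\emptyset\neq I\subset\{1,\ldots,n\}$ we work in the separable complex Hilbert
space $L^2(\rho_I)$, $\rho_I:=\bigotimes_{i\in I}\rho_i$, and we write $\rho$
for the full product. Elements $g_i,h_i$ of $L^2(\rho_i)$ are functions of their
own variable $t_i$, so Fubini's theorem gives
\begin{equation}\label{eq:fubini}
\Big\langle\prod_{i\in I}g_i,\prod_{i\in I}h_i\Big\rangle
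=\prod_{i\in I}\ip{g_i}{h_i}.
\end{equation}
With $f_i(t_i):=\E\,\ee^{\ii Y_i\cdot t_i}$ and
$\hat f_i(t_i):=\frac1N\sum_{j=1}^N\ee^{\ii\hat Y_i^{(j)}\cdot t_i}$ we define
centred factors, their products and the means of these:
\begin{align*}
a_i^{(j)}&:=\ee^{\ii Y_i^{(j)}\cdot t_i}-f_i(t_i),&
A_I^{(j)}&:=\prod_{i\in I}a_i^{(j)},&
Z_I&:=\frac1N\sum_{j=1}^NA_I^{(j)},\\
\hat a_i^{(j)}&:=\ee^{\ii\hat Y_i^{(j)}\cdot t_i}-\hat f_i(t_i),&
\hat A_I^{(j)}&:=\prod_{i\in I}\hat a_i^{(j)},&
\hat Z_I&:=\frac1N\sum_{j=1}^N\hat A_I^{(j)}.
\end{align*}
The estimators are built from the $\hat Z_I$, whereas $Z_I$ has independent,
identically distributed summands.

\begin{theorem}[Approximation by independent summands]\label{thm:key}
\mbox{}
\begin{enumerate}
\item All $\|a_i^{(j)}\|$ and $\|\hat a_i^{(j)}\|$ are bounded by one constant
$C$. Moreover, $\|\hat f_i-f_i\|\as0$ and
\begin{equation}\label{eq:unif}
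\|\hat Z_I-Z_I\|\leq\max_{j\leq N}\|\hat A_I^{(j)}-A_I^{(j)}\|\as0.
\end{equation}
\item Let $X_i$, $i\in I$, be independent and put
$c_N:=(-1)^{|I|}(N-1)^{1-|I|}$. Then
\begin{equation}\label{eq:key}
N\,\E\|\hat Z_I-Z_I\|^2
=(1+c_N)\,\E\|\hat A_I^{(1)}-A_I^{(1)}\|^2-c_N\,\E\|A_I^{(1)}\|^2,
\end{equation}
and for $|I|\geq2$ this tends to $0$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. The map $\phi_i(y):=\ee^{\ii y\cdot t_i}-1$ from $[0,1]^{d_i}$ to
$L^2(\rho_i)$ satisfies
\begin{equation}\label{eq:phi}
\|\phi_i(y)-\phi_i(y')\|^2=2\psi_i(y-y').
\end{equation}
It is therefore bounded and uniformly continuous. Since $a_i^{(j)}$ and
$\hat a_i^{(j)}$ are values of $\phi_i$ minus averages of such values, we can
take $C:=2\max_i\sup_y\|\phi_i(y)\|$. By (T1),
$\delta_i:=\max_{j\leq N}\|\phi_i(\hat Y_i^{(j)})-\phi_i(Y_i^{(j)})\|\as0$.
Together with the strong law this gives
\[
\|\hat f_i-f_i\|\leq\delta_i+\Big\|\frac1N\sum_{j=1}^Na_i^{(j)}\Big\|\as0.
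\]
Replacing one factor at a time we get
$\|\hat A_I^{(j)}-A_I^{(j)}\|\leq
C^{|I|-1}\sum_{i\in I}(\delta_i+\|\hat f_i-f_i\|)$, hence \eqref{eq:unif}.

2. Let $(b,B)$ stand for either $(a,A)$ or $(\hat a,\hat A)$. We have
$\sum_j\hat a_i^{(j)}=0$. Take the inner product with $b_i^{(1)}$ and use (T2)
to obtain
\begin{equation}\label{eq:corr}
\E\ip{\hat a_i^{(2)}}{b_i^{(1)}}
=-\frac1{N-1}\,\E\ip{\hat a_i^{(1)}}{b_i^{(1)}}.
\end{equation}
By \eqref{eq:fubini} and (T3), the product of these equations over $i\in I$
reads
$(N-1)\,\E\ip{\hat A_I^{(2)}}{B_I^{(1)}}=c_N\,\E\ip{\hat A_I^{(1)}}{B_I^{(1)}}$.
Thus, again by (T2),
\[
\frac1N\sum_{j,k=1}^N\E\ip{\hat A_I^{(j)}}{B_I^{(k)}}
=(1+c_N)\,\E\ip{\hat A_I^{(1)}}{B_I^{(1)}}.
\]
The left side is $N\,\E\|\hat Z_I\|^2$ for $B=\hat A$, and it is
$N\,\E\ip{\hat Z_I}{Z_I}$ for $B=A$. Finally,
$N\,\E\|Z_I\|^2=\E\|A_I^{(1)}\|^2$, because the $A_I^{(j)}$ are independent and
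centred. Expanding $\|\hat Z_I-Z_I\|^2$ now yields \eqref{eq:key}. Its right
side tends to $0$ for $|I|\geq2$ by \eqref{eq:unif}, bounded convergence and
$c_N\to0$.
\end{proof}

\begin{remark}[Why two factors are needed]
For $|I|=1$ one has $c_N=-1$, and \eqref{eq:key} does not tend to $0$. This is
the effect seen in the counterexample of \cite[Remark 2.7]{B19}, which involves
a single variable.
\end{remark}

\section{Copula distance multivariance}\label{sec:M}

The copula multivariance of $\X$ is the distance multivariance $M$ of $\Y$, that
is,
\[
M_{cop}^2(X_1,\ldots,X_n):=M^2(Y_1,\ldots,Y_n)
:=\int\Big|\E\prod_{i=1}^n\big(\ee^{\ii Y_i\cdot t_i}-f_i(t_i)\big)\Big|^2
\rho(dt).
\]
Sample multivariance $\hN M$ is $M$ evaluated at the empirical distribution of a
sample, and the estimator of \cite{B19} is
$\hN M_{cop}:=\hN M(\hat\Y^{[N]})$. For the subfamily $X_i$, $i\in I$, these
definitions say
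\begin{equation}\label{eq:Mnorm}
M_{cop}=\|z_I\|\ \text{ with }z_I:=\E A_I^{(1)},\qquad\text{and}\qquad
\hN M_{cop}=\|\hat Z_I\|.
\end{equation}
Put $\mu_i:=\E\psi_i(Y_i^{(1)}-Y_i^{(2)})$. Variables are called
$m$-independent if any $m$ of them are independent. The following is
\cite[Theorem 3.2]{B19}, with the divergence statement corrected.

\begin{theorem}[Asymptotics of $\hN M_{cop}$]\label{thm:M}
For every distribution of $\X$ and every $\beta>0$:
\begin{align}
\hN M_{cop}&\as M_{cop}(X_1,\ldots,X_n),\label{eq:M1}\\
N^\beta\cdot\hN M_{cop}^2&\as\infty\quad
\text{if $X_1,\ldots,X_n$ are dependent and $(n-1)$-independent,}\label{eq:M2}\\
N\cdot\hN M_{cop}^2&\xrightarrow{d}\mathbb G\quad
\text{if $X_1,\ldots,X_n$ are independent.}\label{eq:M3}
\end{align}
Here $\mathbb G$ is a Gaussian quadratic form with
$\E\mathbb G=\prod_{i=1}^n\mu_i$. The divergence holds more generally whenever
$M_{cop}>0$. The estimator $\hN M(\Y^{[N]})$ has the same three limits, and
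under independence
\begin{equation}\label{eq:M4}
N\cdot\hN M_{cop}^2-N\cdot\hN M^2(\Y^{[N]})\to0\quad\text{in }L^1.
\end{equation}
\end{theorem}

The proof is given in Section \ref{sec:proofM}.

\begin{remark}[Counterexample -- dependence alone does not imply divergence]
\label{rem:counter}
Let $n\geq3$, let $X_1=X_2$ be uniform on $[0,1]$, and let $X_n$ be independent
of $(X_1,\ldots,X_{n-1})$. Put $I=\{1,\ldots,n\}$. By \eqref{eq:fubini} and (T3)
the factor with $i=n$ splits off from $\E\ip{\hat A_I^{(2)}}{\hat A_I^{(1)}}$.
Applying \eqref{eq:corr} to this factor gives
\[
\E(N\cdot\hN M_{cop}^2)
=\E\|\hat A_I^{(1)}\|^2+(N-1)\,\E\ip{\hat A_I^{(2)}}{\hat A_I^{(1)}}
\leq2C^{2n}.
\]
By Fatou's lemma the statistic does not diverge, although the variables are
dependent.
\end{remark}

The measures derived from multivariance are weighted sums
\[
Q:=\sum_{I\in\mathcal I}w_I\|z_I\|^2\qquad\text{with estimators}\qquad
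\hN Q:=\sum_{I\in\mathcal I}w_I\|\hat Z_I\|^2,
\]
where $w_I>0$ and $\mathcal I$ is a family of index sets with $|I|\geq2$.
Squared total multivariance uses all such sets and squared $m$-multivariance
those with $|I|=m$. In the normalized versions $w_I$ is divided by
$\prod_{i\in I}\mu_i$ in $Q$ and by $\prod_{i\in I}\hat\mu_i$ in $\hN Q$, where
$\hat\mu_i:=N^{-2}\sum_{j,k}\psi_i(\hat Y_i^{(j)}-\hat Y_i^{(k)})$. Terms with a
vanishing denominator are set to $0$.

\begin{corollary}[Total, normalized and $m$-multivariance]\label{cor:Q}
With or without normalization:
\begin{enumerate}
\item $\hN Q\as Q$, and hence $N^\beta\cdot\hN Q\as\infty$ for $\beta>0$ if
$Q>0$. Total multivariance has $Q>0$ for all dependent variables, and
$m$-multivariance has $Q>0$ for variables which are $(m-1)$-independent but not
$m$-independent.
\item If $X_i$, $i\in I$, are independent for each $I\in\mathcal I$, then
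$N\cdot\hN Q$ converges in distribution to a Gaussian quadratic form, the same
as for the sample $\Y^{[N]}$. Its expectation is
$\sum_{I}w_I\prod_{i\in I}\mu_i$ without normalization and $\sum_Iw_I$ with
normalization.
\end{enumerate}
\end{corollary}

\section{Copula dHSIC}\label{sec:H}

For dHSIC the kernels $k_i(y,y'):=1-\psi_i(y-y')$ are required to be positive
definite.\footnote{The condition printed as $\psi_i(0)=1$ in
\cite[Section 4]{B19} has to be read as $k_i(y,y)=1$.} By Bochner's theorem
$1-\psi_i$ is then the Fourier transform of a symmetric probability measure, and
by the uniqueness of the L\'evy-Khintchine representation this measure equals
$\rho_i$ away from the origin. So we take each $\rho_i$ to be a probability
measure here. With an independent copy $\Y'$ of $\Y$ one defines
\[
dHSIC_{cop}(X_1,\ldots,X_n):=\E\prod_{i=1}^nk_i(Y_i,Y_i')
-2\,\E\prod_{i=1}^n\E\big(k_i(Y_i,Y_i')\mid Y_i\big)
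+\prod_{i=1}^n\E k_i(Y_i,Y_i').
\]
The estimator $\hN dHSIC$ is the right side evaluated at the empirical
distribution of a sample, and $\hN dHSIC_{cop}:=\hN dHSIC(\hat\Y^{[N]})$. The
next theorem spells out \cite[Theorem 4.2]{B19}. It is proved in Section
\ref{sec:proofH}.

\begin{theorem}[Asymptotics of $\hN dHSIC_{cop}$]\label{thm:H}
For every distribution of $\X$ and every $\beta>0$:
\begin{align}
\hN dHSIC_{cop}&\as dHSIC_{cop}(X_1,\ldots,X_n),\label{eq:H1}\\
N^\beta\cdot\hN dHSIC_{cop}&\as\infty\quad
\text{if $X_1,\ldots,X_n$ are dependent,}\label{eq:H2}\\
N\cdot\hN dHSIC_{cop}&\xrightarrow{d}\mathbb H\quad
\text{if $X_1,\ldots,X_n$ are independent.}\label{eq:H3}
\end{align}
Here $\mathbb H$ is a Gaussian quadratic form. The estimator
$\hN dHSIC(\Y^{[N]})$ has the same three limits, and under independence
\begin{equation}\label{eq:H4}
N\cdot\hN dHSIC_{cop}-N\cdot\hN dHSIC(\Y^{[N]})\to0\quad\text{in }L^1.
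\end{equation}
\end{theorem}

The inheritance extends to moments. The following complement is not used for the
theorems above, and its proof is in Section \ref{sec:proofmom}.

\begin{remark}[Higher moments]\label{rem:mom}
Let $X_1,\ldots,X_n$ be independent. Then \eqref{eq:M4} and \eqref{eq:H4} hold
in $L^p$ for every $p<\infty$, and all moments converge in \eqref{eq:M3} and
\eqref{eq:H3}. For $\beta<1$ both $N^\beta\cdot\hN M_{cop}^2$ and
$N^\beta\cdot\hN dHSIC_{cop}$ tend to $0$ almost surely.
\end{remark}

\section{Summary and outlook}\label{sec:summary}

The asymptotics of both copula estimators reduce, by the identity
\eqref{eq:key}, to those of a mean of independent bounded variables. Two
consequences of this may be useful elsewhere.
\begin{itemize}
\item The empirical transform enters only through (T1)--(T3). The results thus
hold for every other approximation with these properties, for example for ranks
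with randomly broken ties, divided by $N+1$.
\item The differences in \eqref{eq:M4} and \eqref{eq:H4} also tend to $0$ in
probability under any sequence of contiguous alternatives. Local power can
therefore be computed from independent samples, transformed with the marginals
of the null hypothesis.
\end{itemize}

\section{Technical details}\label{sec:proofs}

Let $f$ be the characteristic function of $\Y$ and $\hat f$ the empirical
characteristic function of $\hat\Y^{[N]}$. We have
$f=\E\prod_i(a_i^{(1)}+f_i)$ and
$\hat f=\frac1N\sum_j\prod_i(\hat a_i^{(j)}+\hat f_i)$. When the products are
expanded, the terms with exactly one centred factor drop out. Hence, pointwise,
\begin{equation}\label{eq:moebius}
f-\prod_{i=1}^nf_i=\sum_{|I|\geq2}z_I\prod_{i\notin I}f_i,\qquad
\hat f-\prod_{i=1}^n\hat f_i=\sum_{|I|\geq2}\hat Z_I\prod_{i\notin I}\hat f_i.
\end{equation}

\subsection{Proof of Theorem \ref{thm:M} (Asymptotics of $\hN M_{cop}$)}
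\label{sec:proofM}

Let $I=\{1,\ldots,n\}$. By Theorem \ref{thm:key} we can apply Corollary
\ref{cor:means} with $\xi=A_I^{(1)}$, $V=Z_I$ and $\hat V=\hat Z_I$. In view of
\eqref{eq:Mnorm} this gives \eqref{eq:M1}, the divergence for $M_{cop}>0$, and
\eqref{eq:M3}. By \eqref{eq:phi},
\begin{equation}\label{eq:mu}
\E\|a_i^{(1)}\|^2=\tfrac12\,\E\|a_i^{(1)}-a_i^{(2)}\|^2=\mu_i,
\end{equation}
so under independence $\E\mathbb G=\E\|A_I^{(1)}\|^2=\prod_i\mu_i$. The same
argument, with the same $Z_I$, applies to the sample $\Y^{[N]}$. Both statistics
in \eqref{eq:M4} thus differ from $N\|Z_I\|^2$ by terms which vanish in $L^1$.

For \eqref{eq:M2} it remains to check that $M_{cop}>0$. If the $X_i$ are
dependent then so are the $Y_i$, and by \eqref{eq:moebius} some $z_J$ with
$|J|\geq2$ is not identically zero. As $z_J$ is continuous and $\rho_J$ has full
support, we have shown:
\begin{equation}\label{eq:pos}
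X_1,\ldots,X_n\text{ dependent}\quad\Longrightarrow\quad
\|z_J\|>0\text{ for some $J$ with }|J|\geq2.
\end{equation}
Under $(n-1)$-independence $z_J=0$ for all $J\neq I$, and therefore
$\|z_I\|>0$. \qed

\subsection{Proof of Corollary \ref{cor:Q} (Total, normalized and
$m$-multivariance)}

Consider first the case without normalization. The first part follows from
\eqref{eq:M1} and \eqref{eq:pos}, applied to subfamilies. For the second part
use Theorem \ref{thm:key} and Corollary \ref{cor:means} in the direct sum of the
spaces $L^2(\rho_I)$, $I\in\mathcal I$, with $\xi=(\sqrt{w_I}A_I^{(1)})_I$ and
$\hat V=(\sqrt{w_I}\hat Z_I)_I$.

As in \eqref{eq:mu} we have $\hat\mu_i=\frac1N\sum_j\|\hat a_i^{(j)}\|^2$. By
\eqref{eq:unif} for $I=\{i\}$ and the strong law, $\hat\mu_i\as\mu_i$. Here
$\mu_i>0$, since $\psi_i>0$ away from the origin by the full support of
$\rho_i$, and $Y_i^{(1)}\neq Y_i^{(2)}$ almost surely. The normalized case now
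follows from the case of the constant weights $w_I/\prod_{i\in I}\mu_i$ and
Slutsky's theorem. \qed

\subsection{Proof of Theorem \ref{thm:H} (Asymptotics of $\hN dHSIC_{cop}$)}
\label{sec:proofH}

We have $k_i(y,y')=\ip{\ee^{\ii y\cdot t_i}}{\ee^{\ii y'\cdot t_i}}$. By
\eqref{eq:fubini} the three terms in the definition of $dHSIC_{cop}$ are
therefore those of the expanded square $\|f-\prod_if_i\|^2$. Likewise
$\hN dHSIC_{cop}=\|\hat V\|^2$ with $\hat V:=\hat f-\prod_i\hat f_i$. Put
\[
V:=\sum_{|I|\geq2}Z_I\prod_{i\notin I}f_i .
\]
This is a mean of $N$ independent, identically distributed bounded elements. By
\eqref{eq:moebius} their expectation is $f-\prod_if_i$. This function is
continuous, so its norm is zero exactly for independent variables. Since
$\|f_i\|,\|\hat f_i\|\leq1$, \eqref{eq:moebius} also gives
\[
\|\hat V-V\|\leq\sum_{|I|\geq2}\Big(\|\hat Z_I-Z_I\|
+\sum_{i\notin I}\|Z_I\|\,\|\hat f_i-f_i\|\Big).
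\]
By the first part of Theorem \ref{thm:key} the right side tends to $0$ almost
surely. Under independence (T3) and bounded convergence yield, for $i\notin I$,
\[
N\,\E\big(\|Z_I\|^2\|\hat f_i-f_i\|^2\big)
=\E\|A_I^{(1)}\|^2\cdot\E\|\hat f_i-f_i\|^2\to0.
\]
With the second part of Theorem \ref{thm:key} this shows
$N\,\E\|\hat V-V\|^2\to0$. Corollary \ref{cor:means} now gives
\eqref{eq:H1}--\eqref{eq:H3}. The same $V$ serves for the sample $\Y^{[N]}$,
which proves the remaining claims. \qed

\subsection{Proof of Remark \ref{rem:mom} (Higher moments)}\label{sec:proofmom}

It suffices to show that $\sup_N\E(N\|\hat Z_I\|^2)^q<\infty$ for $|I|\geq2$ and
all integers $q\geq1$. Indeed, by \eqref{eq:Mnorm} and
$\|\hat f-\prod_i\hat f_i\|\leq\sum_{|I|\geq2}\|\hat Z_I\|$, all four statistics
in \eqref{eq:M4} and \eqref{eq:H4} are then bounded in every $L^q$. The claims
on moments follow by uniform integrability. The almost sure limits follow from
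Markov's inequality with $q(1-\beta)>1$ and the Borel-Cantelli lemma.

We use Hoeffding's device of averaging sums over disjoint pairs \cite{Hoe}. Fix
$i\in I$ and let $J:=I\setminus\{i\}$. Since $\sum_j\hat a_i^{(j)}=0$,
\[
N\hat Z_I=\frac1N\sum_{s=1}^NR_s,\qquad
R_s:=\sum_{\substack{1\leq j<k\leq N\\ j+k\equiv s\ (\mathrm{mod}\ N)}}
\big(\hat a_i^{(j)}-\hat a_i^{(k)}\big)\big(\hat A_J^{(j)}-\hat A_J^{(k)}\big).
\]
The pairs $\{j,k\}$ in $R_s$ are disjoint. Interchanging $\hat a_i^{(j)}$ and
$\hat a_i^{(k)}$ in one pair changes the sign of that summand only, and by (T2)
and (T3) it preserves the joint distribution of the summands. So the
distribution of $R_s$ is unchanged if its summands are multiplied by independent
symmetric signs. There are at most $N$ summands, each of norm at most
$4C^{|I|}$. Expand the $2q$-th power of the norm into products of $q$ inner
products and average over the signs. A term survives only if its $2q$ summands
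can be matched in equal pairs, which leaves at most $(2q-1)!!\,N^q$ terms. Thus
\[
\E\|R_s\|^{2q}\leq(2q-1)!!\,(4C^{|I|})^{2q}N^q .
\]
By convexity $\E\|N\hat Z_I\|^{2q}$ has the same bound, and division by $N^q$
completes the proof. \qed

\end{document}
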